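# Tight Complexity Analysis of Coordinatewise Smoothing Methods for Solving Bi-Level Optimization Problems with K Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the smoothed bi-level gradient sequential averaging method (BiG-SAM) can be improved by changing its update rule. We minimize $\frac12\|\mathbf x\|^2$ over the minimizers of $h+g$ in unrestricted dimension. The convex functions $h,g$ are given by their proximal mappings, $h$ is $G$-Lipschitz, and the solution has norm at most $R$. We allow every deterministic method that applies the same scalar rules, linear or not, to all coordinates and returns $K$ candidates. For $\varepsilon\le GR$ and $\delta\le R^2/8$, we prove that
$$\Theta\Big(\frac{GR}{\varepsilon}\Big(\frac{R^2}{\delta}\Big)^{1/p_K}\Big)$$
rounds of oracle calls are necessary and sufficient for some candidate to have inner error at most $\varepsilon$ and outer error at most $\delta$. The constants do not depend on $K$. The sequence $p_K=2,4,6,\frac{26}{3},\frac{106}{9},\dots$ is explicit and grows like $\rho^K$, where $\rho\approx1.234$. Hence such methods reach the single-level complexity $\mathcal O(GR/\varepsilon)$ at $\log_\rho\ln(R^2/\delta)+\mathcal O(1)$ candidates, and no earlier. We also find the tight bound when a nonsmooth convex Lipschitz term is added to the outer objective.

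**Keywords:** Bi-Level Optimization, Lower Complexity Bounds, Sequential Averaging Method, Moreau Envelope, Tikhonov Regularization, Parameter Tuning

## 1. Introduction

In this paper, we study simple bi-level optimization, in which an outer objective selects one of the solutions of a convex inner problem. The outer problem is
$$\min_{\mathbf x\in X^*}\omega(\mathbf x),\tag{OP}$$
where $\omega$ is strongly convex and $X^*$ is the solution set of
$$\min_{\mathbf x\in\mathbb R^d}\{H(\mathbf x):=f(\mathbf x)+h(\mathbf x)+g(\mathbf x)\}.\tag{P}$$
Here $f$ is smooth, while $h$ and $g$ are nonsmooth and are accessed separately. We seek a point whose inner and outer values exceed the optimal ones by at most $\varepsilon$ and $\delta$.

Most earlier work treats an inner objective with at most one nonsmooth term. The classical approach is to minimize the Tikhonov function $H+\theta\omega$. Solodov [1] let $\theta$ vanish along the iterations, and simultaneous inner and outer rates for such schemes appear in [2] [3]. If $h=0$ and $\omega$ is smooth and strongly convex, a single value of $\theta$, fixed in advance, gives complexity $\varepsilon^{-1/2}$ up to logarithms [4] [5]. Bisection methods [6] [7] instead consult function values repeatedly, and they are near-optimal in their settings.

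On the other hand, Sabach and Shtern [8] introduced BiG-SAM, which averages an inner and an outer step with prescribed weights. Xiaoyin and Yang [9] applied it to (P) by smoothing $h$, as is done in the S-FISTA method of Beck and Teboulle [10]. They obtained inner accuracy $\varepsilon$ in $\mathcal O(\varepsilon^{-2})$ iterations. For nonsmooth $\omega$ they stated the bound $\mathcal O(\varepsilon^{-2}\delta^{-2})$, in which $\delta$ measures only the error of smoothing $\omega$. They left the outer complexity open.

In this paper, we ask what the best modification of their method can achieve. BiG-SAM computes no norms, inner products or function values: between oracle calls, it treats each coordinate separately. We allow every deterministic method that does this with the same rules for all coordinates. To account for parameter tuning, the method may return $K$ candidates, of which only one must be good.

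Take $f=0$ and $\omega=\frac12\|\cdot\|^2$, let $h$ be $G$-Lipschitz and smoothed by its Moreau envelope, and let the solution have norm at most $R$. For $\varepsilon\le GR$ and $\delta\le R^2/8$, we prove that the optimal number of rounds of oracle calls, in the worst case over all dimensions, has order
$$\frac{GR}{\varepsilon}\Big(\frac{R^2}{\delta}\Big)^{1/p_K}.\tag{1.1}$$
The first exponents are as follows.

| $K$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $1/p_K$ | $1/2$ | $1/4$ | $1/6$ | $3/26$ | $9/106$ | $27/422$ |

Thus the best bound with one output is $\varepsilon^{-1}\delta^{-1/2}$. No prescribed choice of momentum, step sizes, averaging weights or smoothing parameters removes this product. No fixed number of trial runs removes the polynomial dependence on $1/\delta$ either, but order $\ln\ln(R^2/\delta)$ candidates do. The order (1.1), with $K=2^B$, is also exact for methods that return one point after $B$ arbitrary yes/no tests, such as restart or line-search tests.

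The closest lower bounds that we know are the following. Woodworth and Srebro [11] proved the single-level bound of order $GR/\varepsilon$ for proximal oracles. The bounds of Zhang *et al.* [7] for our solution concept are inherited from single-level problems, and are a maximum of an inner and an outer cost. Arjevani and Shamir [12] studied methods with prescribed linear updates, and Carmon and Hinder [13] studied parameter-free stochastic methods. Both works quantify the cost of unknown problem constants, whereas here $G$ and $R$ are known.

We borrow the device of splitting a chain between two proximal oracles from [11], and the halving of the smoothing parameter from Allen-Zhu and Hazan [14]. Our selection test is in the spirit of the discrepancy principle [15]. The upper bound for $K=1$ is a direct combination of known tools. To our knowledge, the lower bounds for all $K$ and the matching method for $K\ge2$ are new.

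Section 2 gives the assumptions, a motivating example and two lemmas. Section 3 defines the class of methods and proves both sides of (1.1). Section 4 treats a nonsmooth outer objective.

## 2. Motivation and Construction

Throughout, $\|\cdot\|$ is the Euclidean norm and $t_+=\max\{t,0\}$. The symbols $\mathcal O$ and $\asymp$ hide absolute constants unless stated otherwise. We write
$$\operatorname{prox}_{\lambda g}(\mathbf x)=\arg\min_{\mathbf u}\Big\{g(\mathbf u)+\frac1{2\lambda}\|\mathbf u-\mathbf x\|^2\Big\}.$$

**Definition 2.1.** [10] A convex function $h:\mathbb R^d\to\mathbb R$ is *$(\alpha,\beta)$-smoothable* if for each $\mu>0$ there is a convex $h_\mu$ with $(\alpha/\mu)$-Lipschitz gradient such that $h_\mu\le h\le h_\mu+\beta\mu$.

If $h$ is $G$-Lipschitz, its Moreau envelope $h_\mu(\mathbf x)=\min_{\mathbf u}\{h(\mathbf u)+\frac1{2\mu}\|\mathbf u-\mathbf x\|^2\}$ has these properties with $(\alpha,\beta)=(1,G^2/2)$, see [10]. In this case $\nabla h_\mu=(I-\operatorname{prox}_{\mu h})/\mu$.

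**Assumption I.**

i) $f$ is convex and has an $L_f$-Lipschitz gradient.

ii) $h$ is $(\alpha,\beta)$-smoothable, with a given family $h_\mu$.

iii) $g$ is proper, lower semicontinuous and convex.

iv) $X^*\neq\varnothing$.

**Assumption II.** $\omega$ is $\sigma$-strongly convex and has an $L_\omega$-Lipschitz gradient.

Let $\mathbf x^*$ solve (OP), and put $H^*=H(\mathbf x^*)$ and $\omega^*=\omega(\mathbf x^*)$.

**Definition 2.2.** A point $\mathbf x$ is an *$(\varepsilon,\delta)$-solution* if $H(\mathbf x)-H^*\le\varepsilon$ and $\omega(\mathbf x)-\omega^*\le\delta$.

This is the weak optimality of [7]. The next example shows that solving the smoothed bi-level problem does not ensure it.

**Example 2.1.** In $\mathbb R^2$, let $f=0$ and $\omega=\frac12\|\cdot\|^2$. Let $g$ be the indicator of $[0,1]\times\{0\}$, and let
$$h(\mathbf x)=\sqrt{(x_1+1)^2+x_2^2}-(x_1+1)+x_2 .$$
The function $h$ is convex, Lipschitz and zero on the segment, so $\mathbf x^*=\mathbf 0$.

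Its Moreau envelope is negative on the segment, because $\partial h/\partial x_2=1$ there. Since $h\ge0$ on the axis $x_2=0$, the corresponding proximal points lie off that axis. Off the axis, $h$ is strictly decreasing in $x_1$. Translating a point together with its proximal point shows that $h_\mu$ is strictly decreasing along the segment.

So, for every $\mu>0$, the only minimizer of $h_\mu+g$ is $(1,0)$. Smoothed BiG-SAM converges to this point ([9], Lemma 3.2), and its outer error is $1/2$. In particular, the equality of solution sets for small $\mu$ asserted in ([9], Remark 2.1) can fail.

We therefore work with Tikhonov problems for the original function $H$. They are solved by the following restarted S-FISTA, based on the idea of [14].

**Lemma 2.1.** Let $\Psi=F+h+g$, where $F$ is $\sigma_F$-strongly convex with $L_F$-Lipschitz gradient and $h,g$ are as in Assumption I. Let $\mathbf z$ minimize $\Psi$. Suppose that $E\ge\Delta>0$ and that the starting point $\mathbf u$ satisfies $\frac{\sigma_F}2\|\mathbf u-\mathbf z\|^2\le E$. Then a point with $\Psi(\mathbf x)\le\Psi(\mathbf z)+\Delta$ is found in
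$$\mathcal O\Big(\sqrt{\frac{L_F}{\sigma_F}}\,\ln\frac{2E}{\Delta}+\sqrt{\frac{\alpha\beta}{\sigma_F\Delta}}\Big)$$
FISTA steps, whose coefficients depend only on $\sigma_F,L_F,\alpha,\beta,E,\Delta$.

*Proof.* We use ([16], Theorem 4.4): if the smooth part of a composite convex function has an $L$-Lipschitz gradient, then $k$ steps of FISTA, started at distance $r$ from a minimizer, give error at most $2Lr^2/(k+1)^2$.

Consider a stage with target $t$ that starts from a point $\mathbf u$ with $\frac{\sigma_F}2\|\mathbf u-\mathbf z\|^2\le2t$. Put $\mu=t/(2\beta)$, and let $\mathbf z_\mu$ minimize $\Psi_\mu=F+h_\mu+g$. Since $\Psi_\mu\le\Psi\le\Psi_\mu+t/2$,
$$\tfrac{\sigma_F}2\|\mathbf z_\mu-\mathbf z\|^2\le\Psi(\mathbf z_\mu)-\Psi(\mathbf z)\le t/2 .$$
Hence $\|\mathbf u-\mathbf z_\mu\|^2\le9t/\sigma_F$.

With $L=L_F+2\alpha\beta/t$, apply $\lceil6\sqrt{L/\sigma_F}\rceil$ steps of FISTA to $\Psi_\mu$. The result $\mathbf x$ has $\Psi_\mu$-error at most $t/2$, so
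$$\tfrac{\sigma_F}2\|\mathbf x-\mathbf z\|^2\le\Psi(\mathbf x)-\Psi(\mathbf z)\le t.$$
Thus $\mathbf x$ can start a stage with target $t/2$. Run the stages $t=2^s\Delta$ for $s=\lfloor\log_2(E/\Delta)\rfloor,\dots,0$ and add their lengths. □

Now we construct the exponents. For $i\ge1$, define recursively
$$a_i=\max_{0\le m<i}\frac{p_{i-1}+\dots+p_{i-m}}{m+1},\qquad p_i=2+2a_i,\tag{2.1}$$
where an empty sum is zero. Thus $a_1=0$ and $p_1=2$. Let $\rho\in(1.23,1.24)$ be the positive root of $2\rho^3=\rho^2+\rho+1$.

**Lemma 2.2.** For all $i,k\ge1$:

i) $a_{i+1}\ge a_i+1$ and $p_i+2\le p_{i+1}\le3p_i$.

ii) $a_i=\sum_{l<i}(p_l-a_i)_+$.

iii) $a_i\ge p_k$ whenever $i\ge k+6$.

iv) $\rho^i\le p_i\le8\rho^i$.

*Proof.* i) The choice $m=1$ gives $a_{i+1}\ge p_i/2=a_i+1$. So $(p_i)$ increases, which gives $a_{i+1}\le p_i$ and $p_{i+1}\le2+2p_i\le3p_i$.

ii) Since $(p_l)$ increases, the sum equals $\max_{0\le m<i}\{p_{i-1}+\dots+p_{i-m}-ma_i\}$. By (2.1), this maximum is $a_i$.

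iii) The choice $m=2$ gives $a_{l+2}\ge\frac23p_l$, and so $p_{l+2}\ge\frac43p_l$. Therefore $a_{k+6}\ge\frac23(\frac43)^2p_k\ge p_k$.

iv) The lower bound is clear for $i\le3$. It then follows by induction from $p_i\ge\frac12(p_{i-1}+p_{i-2}+p_{i-3})$ and $\rho^{-1}+\rho^{-2}+\rho^{-3}=2$.

For the upper bound, note that $\rho^3<2<\rho^4$. So $\sum_{l=1}^m(2\rho^{-l}-1)$ is largest at $m=3$, where it equals $1$. That is, $2\sum_{l=1}^m\rho^{-l}\le m+1$ for all $m$.

We show by induction that $p_i\le8\rho^i-6$, which holds for $i=1$. For $i\ge2$, let $m\ge1$ attain the maximum in (2.1). If $m=1$, then $p_i\le8\rho^{i-1}-4\le8\rho^i-6$, because $8\rho(\rho-1)>2$. If $m\ge2$, then $p_i\le2+8\rho^i-\frac{12m}{m+1}\le8\rho^i-6$. □

## 3. Coordinatewise Methods for a Smooth Outer Objective

In this section, we define the class of methods, give an algorithm in the class, and prove that it is optimal.

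### 3.1. The General Framework

The *oracles* are $\nabla f$, $\nabla h_\mu$, $\operatorname{prox}_{\lambda g}$, $\nabla\omega$ and $\operatorname{prox}_{\lambda\omega}$, for all $\mu,\lambda>0$.

**Definition 3.1.** A *coordinatewise method with $N$ rounds and $K$ outputs* starts from a point $\mathbf x^0$. In each round it makes a prescribed finite list of calls, each to a prescribed oracle with a prescribed parameter. Every call has its own real-valued function $\pi$, and its query point $\mathbf u$ is given by
$$u_c=\pi(x^0_c,q^1_c,\dots,q^m_c),\qquad c=1,\dots,d,$$
where $\mathbf q^1,\dots,\mathbf q^m$ are the answers from earlier rounds. The outputs $\mathbf y^1,\dots,\mathbf y^K$ are formed in the same way from all the answers. These choices may depend on $\varepsilon$, $\delta$ and the constants of the problem class, but not on $c$, $d$ or the instance.

The functions $\pi$ need not be linear or even continuous, and the objective need not be separable. The definition covers BiG-SAM, S-FISTA, iterative regularization and inertial schemes with prescribed parameters. For the Moreau envelope it also covers Douglas–Rachford splitting. Entrywise clipping, thresholding and rescaling are allowed.

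Running $K$ such methods side by side gives one method with $K$ outputs. Note that $K$ counts every point offered for selection.

**Definition 3.2.** A *coordinatewise method with $B$ tests* has one output, but may ask up to $B$ arbitrary yes/no questions about the instance during or after its rounds. Everything prescribed after a question may depend on the replies so far. Its number of rounds is the maximum over all reply strings.

**Remark 3.1.** Fixing the replies gives a method as in Definition 3.1. By running all reply strings side by side, we simulate a method with $B$ tests by a method with $2^B$ outputs and the same number of rounds.

Let $\mathcal P(G,R)$ be the class of instances, in all dimensions, with the following properties:

- $f=0$, $\omega=\frac12\|\cdot\|^2$ and $\mathbf x^0=\mathbf 0$;
- $h$ is convex and $G$-Lipschitz, and $h_\mu$ is its Moreau envelope;
- Assumption I holds and $\|\mathbf x^*\|\le R$.

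A method *succeeds* on a class if, on every instance, some output is an $(\varepsilon,\delta)$-solution. Let $\mathcal N_K(\varepsilon,\delta)$ be the least $N\ge1$ for which a coordinatewise method with $N$ rounds and $K$ outputs succeeds on $\mathcal P(G,R)$.

### 3.2. An Averaging Method with K Candidates

Let $\Omega\ge\omega^*-\min\omega$ and $0<\delta\le\Omega/4$. If $2^{p_K}>\Omega/\delta$, we first replace $K$ by the largest index $k$ with $2^{p_k}\le\Omega/\delta$. We then put
$$M=(\Omega/\delta)^{1/p_K}\ge2 .$$
If $K$ was replaced, then $M<8$ by Lemma 2.2(i). So, in terms of the original $K$, we always have
$$M\le8(\Omega/\delta)^{1/p_K}.\tag{3.1}$$

> **Averaged Tikhonov Method**
>
> **Input:** For $1\le j\le i\le K$, set
> $$\theta_i=\frac{\varepsilon M^{a_i}}{21\Omega},\qquad\nu_i=\Omega M^{-p_i},\qquad w_{ji}=M^{-\sum_{l=j}^{i-1}(p_l-a_i)_+}.$$
>
> **Step 1.** In parallel, compute $\mathbf x^1,\dots,\mathbf x^K$ with
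> $$H(\mathbf x^i)+\theta_i\omega(\mathbf x^i)\le\min(H+\theta_i\omega)+\theta_i\nu_i.\tag{3.2}$$
>
> **Step 2.** For $j=1,\dots,K$, return
> $$\mathbf y^j=\frac1{W_j}\sum_{i=j}^Kw_{ji}\mathbf x^i,\qquad W_j=\sum_{i=j}^Kw_{ji}.$$

To identify a good candidate, say that an index $j$ *passes* if
$$w_{ji}\big(H(\mathbf x^i)-H(\mathbf x^1)\big)\le3\theta_1\Omega\qquad\text{for all }i\ge j.\tag{3.3}$$

**Proposition 3.1.** Let Assumption I hold, and let $\omega:\mathbb R^d\to\mathbb R$ be strongly convex. Then the index $1$ passes. If $j$ passes, and either $j=K$ or $j+1$ does not pass, then $\mathbf y^j$ is an $(\varepsilon,\delta)$-solution. Bisection finds such an index with at most $\lceil\log_2K\rceil$ tests.

*Proof.* By Lemma 2.2,
$$\theta_{i+1}\ge2\theta_i,\qquad\nu_{i+1}\le\nu_i/4,\qquad w_{1i}=\theta_1/\theta_i .$$
Also $\nu_1\le\Omega/4$, $\nu_K=\delta$ and $w_{ji}\le w_{jj}=1$.

Put $D_i=H(\mathbf x^i)-H^*\ge0$. Comparison with $\mathbf x^*$ in (3.2) gives
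$$\omega(\mathbf x^i)-\omega^*\le\nu_i-D_i/\theta_i.\tag{3.4}$$
So a large inner error forces a negative outer error. The weights are chosen to exploit this.

The function $V(\theta)=\min_{\mathbf x}\{(H(\mathbf x)-H^*)/\theta+\omega(\mathbf x)\}$ is nonincreasing, with values in $[\min\omega,\omega^*]$. By (3.2),
$$V(2\theta_i)\le\frac{D_i}{2\theta_i}+\omega(\mathbf x^i)\le V(\theta_i)+\nu_i-\frac{D_i}{2\theta_i}.$$
We sum over $i$, using $\theta_{i+1}\ge2\theta_i$ and $\sum_i\nu_i\le\Omega/3$, and get
$$\sum_{i=1}^KD_i/\theta_i\le3\Omega.\tag{3.5}$$
Hence the index $1$ passes, and $D_1\le3\theta_1\Omega$. If we regard $K+1$ as not passing, bisection between $1$ and $K+1$ finds an index $j$ as in the statement.

*Inner error.* For $i\ge j+5$, Lemma 2.2(iii) gives $(p_l-a_i)_+=0$ for all $l<j$. So $w_{ji}=w_{1i}=\theta_1/\theta_i$ for these $i$, and we bound their terms by (3.5). For the at most five other indices we use (3.3). By convexity and $W_j\ge1$,
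$$H(\mathbf y^j)-H^*\le D_1+\sum_{i\ge j}w_{ji}(D_i-D_1)_+\le(3+3+15)\,\theta_1\Omega=\varepsilon .$$

*Outer error.* If $j=K$, then (3.4) gives $\omega(\mathbf y^K)-\omega^*\le\delta$. Otherwise some $i\ge j+1$ satisfies
$$w_{j+1,i}(D_i-D_1)>3\theta_1\Omega\ge w_{ji}(D_i-D_1).$$
The two weights differ, so $p_j>a_i$ and $w_{ji}=M^{a_i-p_j}w_{j+1,i}$. It follows that
$$\frac{w_{ji}D_i}{\theta_i}=M^{-p_j}\,\frac{w_{j+1,i}D_i}{\theta_1}>3\nu_j .$$
By convexity and (3.4),
$$W_j\big(\omega(\mathbf y^j)-\omega^*\big)\le\sum_{l\ge j}\nu_l-3\nu_j\le\tfrac43\nu_j-3\nu_j<0.\qquad\square$$

**Theorem 3.1.** Let $K\ge1$ and $\varepsilon>0$. In each of the following cases, the Averaged Tikhonov Method can be run as a coordinatewise method with $\mathcal O(K)$ calls per round, and one of its outputs is an $(\varepsilon,\delta)$-solution.

i) Let Assumptions I and II hold. Let $\Omega\ge\max\{\omega^*-\min\omega,\frac\sigma2\|\mathbf x^0-\mathbf x^*\|^2\}$ be known, and let $0<\delta\le\Omega/4$. Then the number of rounds is
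$$\mathcal O\bigg(\frac{\sqrt{\alpha\beta\Omega/\sigma}}{\varepsilon}\Big(\frac\Omega\delta\Big)^{1/p_K}+\sqrt{\frac{L_f\Omega}{\sigma\varepsilon}+\frac{L_\omega}\sigma}\,\ln\frac\Omega\delta\bigg).$$

ii) On $\mathcal P(G,R)$, for $\varepsilon\le GR$ and $0<\delta\le R^2/8$, the number of rounds is $\mathcal O\big(\frac{GR}\varepsilon(R^2/\delta)^{1/p_K}\big)$.

*Proof.* By Proposition 3.1, it remains to carry out Step 1. We apply Lemma 2.1 with $F=f+\theta_i\omega$, $\sigma_F=\theta_i\sigma$ and $\Delta=\theta_i\nu_i$. Each FISTA step takes two rounds. Since $p_i=2+2a_i$,
$$\frac1{\theta_i\sqrt{\nu_i}}=\frac{21M\sqrt\Omega}{\varepsilon}\qquad\text{for every }i.\tag{3.6}$$
Let $\mathbf z$ minimize $\Psi=H+\theta_i\omega$.

i) We have $\frac{\theta_i\sigma}2\|\mathbf x^*-\mathbf z\|^2\le\Psi(\mathbf x^*)-\Psi(\mathbf z)\le\theta_i\Omega$. So we may start from $\mathbf x^0$ with $E=4\theta_i\Omega$. The bound follows from (3.1), (3.6), $\theta_i\ge\theta_1$ and $\nu_i\ge\delta$.

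ii) Take $\Omega=R^2/2$, and start from $\mathbf u=\operatorname{prox}_{g/\theta_i}(\mathbf 0)$, which minimizes $g+\theta_i\omega$. Adding the strong convexity inequalities at the minimizers $\mathbf u$ and $\mathbf z$ gives
$$\theta_i\|\mathbf u-\mathbf z\|^2\le h(\mathbf u)-h(\mathbf z)\le G\|\mathbf u-\mathbf z\|.$$
So we may take $E=G^2/(2\theta_i)$. Put $A=G/(\theta_i\sqrt{\nu_i})$, which is at least $2$ by (3.6). Since $L_F=\sigma_F$ and $2E/\Delta=A^2$, the cost is $\mathcal O(\ln A+A)=\mathcal O(A)$. Now use (3.1) and (3.6). □

**Remark 3.2.** If $h=0$, the first term in (i) disappears, and the dependence on $\delta$ is logarithmic already for $K=1$. The polynomial cost established next is therefore caused by the second nonsmooth term in (P).

### 3.3. The Lower Bound and the Global Complexity

The hard instance has three groups of coordinates. *Visible* coordinates penalize a candidate that does not move far enough from the origin. *Hidden* coordinates give the same kind of oracle answers, but an inner solution can leave them at zero. *Chain* coordinates conceal this fact for $N$ rounds.

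Fix $N\ge1$ and $\tau>0$, and put $n=N+1$ and $\kappa=G/\sqrt n$. For $d\ge2n$, define
$$t_0(\mathbf x)\equiv\tau,\qquad t_l(\mathbf x)=\frac{x_{2l-1}-x_{2l}}{\sqrt2}\quad(1\le l\le n).$$
With sums over $1\le l\le n$, let
$$h=\kappa\sum_{l\text{ odd}}|t_l-t_{l-1}|,\qquad g_0=\kappa\sum_{l\text{ even}}|t_l-t_{l-1}|.\tag{3.7}$$
The forms $t_1,\dots,t_n$ are orthonormal, and each occurs at most once in $h$. Hence $h$ is $G$-Lipschitz. The triangle inequality gives
$$h+g_0\ge\kappa|t_n-\tau|.\tag{3.8}$$

**Lemma 3.1.** Let $\varphi,\chi\ge0$ be finite convex functions of the coordinates $x_c$ with $c>2n$, and put
$$\bar g=g_0+\varphi+\chi,\qquad g=g_0+\varphi+\max\{\chi,\kappa t_n\}.$$
Let $f=0$, $\omega=\frac12\|\cdot\|^2$ and $\mathbf x^0=\mathbf 0$, and let $h_\mu$ be the Moreau envelope. Then a coordinatewise method with $N$ rounds has the same outputs on $(h,g)$ as on $(h,\bar g)$, and $t_n$ vanishes at each output.

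*Proof.* Consider first the run on $(h,\bar g)$. Let
$$S_r=\{\mathbf x:t_l(\mathbf x)=0\text{ for }r<l\le n\}.$$
This subspace is defined by equalities between coordinates. So a coordinatewise rule applied to vectors in $S_r$ gives a vector in $S_r$.

Complete $t_1,\dots,t_n$ to an orthonormal coordinate system. In each sum in (3.7), the terms involve disjoint sets of variables. These are the pairs $(t_{l-1},t_l)$ for $l\ge2$, and the single variable $t_1$ for $l=1$. The proximal mappings of $h$ and $\bar g$ act on these sets separately. They fix a pair equal to $(0,0)$, and they fix any $t_l$ that occurs in no term.

At a point of $S_r$, a variable $t_l$ with $l>r+1$ vanishes, and so does its partner if it has one. Hence both proximal mappings, and therefore all the oracles, map $S_r$ into $S_{r+1}$. Since $\mathbf x^0\in S_0$, the answers of round $r$ lie in $S_r$. Thus $t_n=0$ at all answers and outputs.

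Now let $\mathbf z=\operatorname{prox}_{\lambda\bar g}(\mathbf u)$ be one of these answers. Since $t_n(\mathbf z)=0$ and $\chi\ge0$, we have $g(\mathbf z)=\bar g(\mathbf z)$. Since $g\ge\bar g$ everywhere, it follows that $\mathbf z=\operatorname{prox}_{\lambda g}(\mathbf u)$. By induction on the rounds, the two runs coincide. □

The main difficulty is to defeat all $K$ candidates with one instance. Adding visible coordinates to eliminate one candidate may lower the outer error of another. The next lemma chooses their numbers so that this cannot save any candidate.

For $M\ge2$, define
$$M_1=M,\qquad M_i=2^{(i-1)/a_i}M_{i-1}\ \ (i\ge2),\qquad\vartheta_i=M_i^{a_i},\qquad\eta_i=M_i^{-p_i}.$$
By Lemma 2.2(iv), the series $\sum_{i\ge2}(i-1)/a_i$ converges. So $M\le M_i\le C_0M$ for an absolute constant $C_0$. The sequence $(\eta_i)$ decreases, and Lemma 2.2 gives
$$\eta_i\le\min\{\tfrac14,\vartheta_i^{-1}\},\qquad\vartheta_i^2\eta_i\le M^{-2},\qquad\vartheta_{i+1}\ge2\vartheta_i,\qquad\vartheta_{i+6}^{-1}\le\eta_i.\tag{3.9}$$

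**Lemma 3.2.** Let $(r_{ji})$ be a nonnegative $K\times K$ matrix. There are an index $k\in\{1,\dots,K\}$ and numbers $s_1,\dots,s_K\in\{0\}\cup[\eta_K,\infty)$ with $\sum_is_i\le4$, such that every row $j$ satisfies at least one of the following:

a) $\vartheta_is_ir_{ji}\ge1$ for some $i$.

b) $r_{jk}\le\frac12$ and $\sum_is_ir_{ji}\le7\eta_k$.

*Proof.* Start with all $s_i=0$, and call a row *alive* while it violates (a). We run stages $k=K,K-1,\dots,1$. At the start of stage $k$ we will have $s_i=0$ for all $i\le k$. In stage $k$, perform the first of these actions that applies:

1. If an alive row $j$ has $r_{jk}>\frac12$, set $s_k=2/\vartheta_k$.
2. If an alive row $j$ has $s_ir_{ji}>\eta_k$ for some $i$, necessarily with $i>k$, increase this one $s_i$ to $1/(\vartheta_ir_{ji})$.
3. Otherwise, stop and return $k$.

The numbers $s_i$ never decrease, and each of the first two actions eliminates an alive row. So if the procedure never stops, all $K$ rows satisfy (a), and we return $k=1$.

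Suppose that it stops at stage $k$. Then each alive row has $r_{jk}\le\frac12$ and $s_ir_{ji}\le\min\{\eta_k,\vartheta_i^{-1}\}$ for all $i$. Only indices $i>k$ contribute to the sum, so (3.9) gives
$$\sum_is_ir_{ji}\le5\eta_k+\sum_{i\ge k+6}\vartheta_i^{-1}\le7\eta_k .$$
Thus (b) holds.

It remains to bound the $s_i$. A nonzero $s_i$ is at least $2/\vartheta_i\ge\eta_K$. It is created in stage $i$, and is increased at most once in each stage $k<i$. Such an increase multiplies it by a factor of at most
$$\frac1{\vartheta_i\eta_k}=M_k^{p_k}M_i^{-a_i}\le M_{i-1}^{(p_k-a_i)_+},$$
because $M_k\le M_{i-1}\le M_i$. By Lemma 2.2(ii), for $i\ge2$,
$$s_i\le2M_i^{-a_i}M_{i-1}^{\sum_{k<i}(p_k-a_i)_+}=2(M_{i-1}/M_i)^{a_i}=2^{2-i}.$$
Also $s_1\le2$. Hence $\sum_is_i\le4$. □

**Theorem 3.2.** There is an absolute constant $c_0>0$ with the following property. Let $G,R,\varepsilon,\delta>0$ and $N,K\ge1$. If a coordinatewise method with $N$ rounds and $K$ outputs succeeds on $\mathcal P(G,R)$, then
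$$N\ge c_0\,\frac{GR}\varepsilon\Big(\frac{R^2}\delta\Big)^{1/p_K}.$$

*Proof.* **Step 1: the chain alone.** Take $d=2n$, $\tau=R/\sqrt n$ and $H=h+g_0$. Then $H^*=0$ and $\|\mathbf x^*\|=R$. By Lemma 3.1 with $\varphi=\chi=0$, and by (3.8), every output has inner error at least $\kappa\tau=GR/n$. Hence $n\varepsilon\ge GR$. We may therefore define $\vartheta_i$ and $\eta_i$ with
$$M=\frac{640\,n\varepsilon}{GR}\ge2 .$$

**Step 2: the response of one coordinate.** Put
$$U=\frac{R^2}{25},\qquad b=\sqrt{U\eta_K},\qquad\gamma_i=\frac{2\varepsilon\vartheta_i}U,\qquad\phi_i(x)=\gamma_ib\,|x-b|\quad(x\in\mathbb R).$$
For each $i\le K$, run the method in dimension one with $h=0$ and $g=\phi_i$. Write its $j$th output as $b\xi_{ji}$, and put $r_{ji}=|1-\xi_{ji}|$. Let $k$ and $s_1,\dots,s_K$ be given by Lemma 3.2.

**Step 3: the instance.** After the $2n$ chain coordinates, take $m_i=\lceil s_i/\eta_K\rceil$ visible coordinates of type $i$ for each $i$. Then take $m_0=\lceil256\eta_k/\eta_K\rceil$ hidden coordinates of type $k$. With $\zeta=m_0b^2$, we have
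$$Us_i\le m_ib^2\le2Us_i,\qquad256\,U\eta_k\le\zeta\le512\,U\eta_k.\tag{3.10}$$

To a coordinate $c$ of type $i$ we attach the term $\phi_i(x_c)$. Let $\varphi$ be the sum of the visible terms, and $\chi$ the sum of the hidden terms. Choose $\tau$ so that
$$\kappa\tau=\chi(\mathbf 0)=\gamma_k\zeta,$$
and let $H=h+g$, with $g$ as in Lemma 3.1. By (3.9), (3.10) and the choice of $M$,
$$n\tau^2=\frac{n^2\gamma_k^2\zeta^2}{G^2}\le\zeta\,\frac{2048\,n^2\varepsilon^2\vartheta_k^2\eta_k}{UG^2}\le\zeta\,\frac{2048\cdot25}{640^2}=\frac\zeta8.\tag{3.11}$$

By (3.8),
$$H\ge\kappa|t_n-\tau|+\kappa t_n+\varphi\ge\kappa\tau+\varphi.\tag{3.12}$$
Let $\bar{\mathbf x}$ have $\bar x_{2l-1}=-\bar x_{2l}=\tau/\sqrt2$ for $l\le n$, visible coordinates equal to $b$, and hidden coordinates equal to $0$. Then $H(\bar{\mathbf x})=\kappa\tau$. So $\bar{\mathbf x}\in X^*$ and $H^*=\kappa\tau$. Moreover, by (3.9)–(3.11),
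$$\|\mathbf x^*\|^2\le\|\bar{\mathbf x}\|^2\le\frac\zeta8+\sum_{i=1}^Km_ib^2\le16U+8U\le R^2.\tag{3.13}$$
Thus the instance belongs to $\mathcal P(G,R)$.

**Step 4: the outputs.** By Lemma 3.1, we may compute the outputs on $(h,\bar g)$. For these data, every oracle acts on a coordinate of type $i$ exactly as in the one-dimensional run with $\phi_i$. By induction on the rounds, every coordinate of type $i$ in $\mathbf y^j$ equals $b\xi_{ji}$, whether it is visible or hidden.

If row $j$ satisfies (a) with index $i$, then (3.12) and (3.10) give
$$H(\mathbf y^j)-H^*\ge m_ib^2\gamma_ir_{ji}\ge2\varepsilon\,\vartheta_is_ir_{ji}\ge2\varepsilon .$$
So an output $\mathbf y^j$ that is an $(\varepsilon,\delta)$-solution must satisfy (b). Then $\xi_{jk}\ge\frac12$. Also $\xi_{ji}^2\ge2\xi_{ji}-1\ge1-2r_{ji}$ for all $i$. Therefore
$$\|\mathbf y^j\|^2\ge\frac\zeta4+\sum_{i=1}^Km_ib^2(1-2r_{ji}).$$
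With (3.13), (3.10) and (b), this yields
$$2\delta\ge\|\mathbf y^j\|^2-\|\mathbf x^*\|^2\ge\frac\zeta8-4U\sum_is_ir_{ji}\ge(32-28)\,U\eta_k .$$

Hence $\delta\ge2U\eta_K\ge\frac2{25}R^2(C_0M)^{-p_K}$. Since $p_K\ge2$, we get $C_0M\ge\frac14(R^2/\delta)^{1/p_K}$. Finally $N\ge n/2$, so the theorem holds with $c_0=1/(5120\,C_0)$. □

**Remark 3.3.** The functions $h$ and $g$ in this proof are finite and polyhedral. Adding $\sum_{l\le n}|x_{2l-1}+x_{2l}|$ to $g_0$ affects none of the estimates and makes $H$ coercive. So the theorem also holds under the bounded level set assumption of [9].

**Theorem 3.3.** Let $0<\varepsilon\le GR$ and $0<\delta\le R^2/8$. Then, uniformly in $K\ge1$,
$$\mathcal N_K(\varepsilon,\delta)\asymp\frac{GR}\varepsilon\Big(\frac{R^2}\delta\Big)^{1/p_K}.$$
For every integer $B\ge0$, the least positive number of rounds with which a coordinatewise method with $B$ tests succeeds on $\mathcal P(G,R)$ has the same order, with $K=2^B$.

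*Proof.* The first claim combines Theorems 3.1(ii) and 3.2. For methods with tests, the lower bound follows from Remark 3.1, and the upper bound from the bisection in Proposition 3.1. □

**Corollary 3.1.** Fix a sufficiently large constant $\Lambda$, and let $0<\varepsilon\le GR$ and $0<\delta\le R^2/16$. The least number of outputs, and the least number of tests, with which a coordinatewise method succeeds on $\mathcal P(G,R)$ within $\Lambda GR/\varepsilon$ rounds are respectively
$$K=\log_\rho\ln\frac{R^2}\delta+\mathcal O(1),\qquad B=\log_2\ln\ln\frac{R^2}\delta+\mathcal O(1).$$
The bounds on the $\mathcal O(1)$ terms depend only on $\Lambda$.

*Proof.* If $\rho^K\ge\ln(R^2/\delta)$, then $(R^2/\delta)^{1/p_K}\le\mathrm e$ by Lemma 2.2(iv). So $K$ outputs suffice by Theorem 3.3. Conversely, Theorem 3.2 requires
$$8\rho^K\ge p_K\ge\frac{\ln(R^2/\delta)}{\ln(\Lambda/c_0)}.$$
For tests, put $K=2^B$. □

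## 4. Coordinatewise Methods for a Nonsmooth Outer Objective

In this section, we turn to the setting of ([9], Section 4). There $\omega$ is assumed to be both strongly convex and Lipschitz on the whole space. No function has both properties, so we impose the Lipschitz condition only on the nonsmooth part.

**Assumption III.** $\omega=\frac12\|\cdot\|^2+\psi$, where $\psi$ is convex and $\ell$-Lipschitz.

This includes the elastic net. Define $\mathcal P(G,R,\ell)$ like $\mathcal P(G,R)$, but with $\omega$ as in Assumption III and with the condition $\omega^*-\min\omega\le R^2/2$ in place of $\|\mathbf x^*\|\le R$. As in [9], the outer objective is now accessed only through $\operatorname{prox}_{\lambda\omega}$. Completing the square gives
$$\operatorname{prox}_{\lambda\omega}\big((1+\lambda)\mathbf u\big)=\operatorname{prox}_{\frac\lambda{1+\lambda}\psi}(\mathbf u).\tag{4.1}$$

**Theorem 4.1.** Let $K\ge1$, $\ell\ge0$, $0<\varepsilon\le GR$ and $0<\delta\le R^2/8$. The least $N\ge1$ for which a coordinatewise method with $N$ rounds and $K$ outputs succeeds on $\mathcal P(G,R,\ell)$ satisfies
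$$N\asymp\frac{GR}\varepsilon\Big(\frac{R^2}\delta\Big)^{1/p_K}+\frac\ell{\sqrt\delta}.$$
The same holds for methods with $B$ tests, with $K=2^B$.

*Proof.* *Upper bound.* Proposition 3.1 does not use smoothness of $\omega$, so it suffices to achieve (3.2) with $\Omega=R^2/2$. Put
$$\tilde h=h+\theta_i\psi,\qquad\tilde G=G+\theta_i\ell .$$
Then $\tilde h$ is $\tilde G$-Lipschitz. The sum of the Moreau envelopes of $h$ and $\theta_i\psi$, both with parameter $\mu$, smooths $\tilde h$ with $(\alpha,\beta)=(2,\tilde G^2/2)$.

Apply Lemma 2.1 to $\frac{\theta_i}2\|\cdot\|^2+\tilde h+g$. As in the proof of Theorem 3.1(ii), start from $\operatorname{prox}_{g/\theta_i}(\mathbf 0)$ with $E=\tilde G^2/(2\theta_i)$. Every stage then uses $\mu\le E/(2\beta)=1/(2\theta_i)$. Since $\mu\theta_i<1$, the required mapping $\operatorname{prox}_{\mu\theta_i\psi}$ is available from (4.1). As $\nu_i\ge\delta$, the number of rounds is
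$$\mathcal O\Big(\frac{\tilde G}{\theta_i\sqrt{\nu_i}}\Big)=\mathcal O\Big(\frac G{\theta_i\sqrt{\nu_i}}+\frac\ell{\sqrt\delta}\Big).$$
Now use (3.1) and (3.6).

*Lower bound.* The choice $\psi=0$ and Theorem 3.2 give the first term.

For the second term, let $n=N+1$ and $d=2n$, and define the $t_l$ with $\tau=\sqrt{\delta/n}$. Take $h=0$, let $g$ be the indicator of the subspace $\{t_l=t_{l-1}\text{ for all even }l\}$, and let
$$\psi=\frac\ell{\sqrt n}\sum_{l\text{ odd}}|t_l-t_{l-1}|.$$
The point with $x_{2l-1}=-x_{2l}=\tau/\sqrt2$ for all $l$ shows that $\omega^*\le\delta/2$. Since $\omega\ge0$, the instance belongs to $\mathcal P(G,R,\ell)$.

By (4.1) and the argument of Lemma 3.1, every oracle maps $S_r$ into $S_{r+1}$. So every output has $t_n=0$. An output with finite inner error lies in the subspace above, and therefore has
$$\omega\ge\psi\ge\frac{\ell\tau}{\sqrt n}=\frac{\ell\sqrt\delta}n .$$
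Success requires this to be at most $3\delta/2$. Hence $N\ge n/2\ge\ell/(3\sqrt\delta)$.

The statement for tests follows as in Theorem 3.3. □

## 5. Conclusion

In this paper, we found the complexity, up to absolute constants, of deterministic coordinatewise methods on the classes $\mathcal P(G,R)$ and $\mathcal P(G,R,\ell)$. For fixed $G,R,\ell$ and one output, the bounds of [9] can be replaced by $\mathcal O(\varepsilon^{-1}\delta^{-1/2})$, where $\delta$ is now the true outer error, and no coordinatewise method does better. With $K$ candidates the exponent $1/2$ becomes exactly $1/p_K$. The identity in Lemma 2.2(ii) governs both the averaging weights and the hard instance.

Our bounds count rounds, so they determine the total number of oracle calls up to a factor $\mathcal O(K)$. The lower bound does not cover randomized methods, or methods that use inner products or function values without restriction. Whether randomization changes the exponents $p_K$ remains open.

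## References

[1] Solodov, M. (2007) An Explicit Descent Method for Bilevel Convex Optimization. *Journal of Convex Analysis*, **14**, 227-237.

[2] Merchav, R., Sabach, S. and Teboulle, M. (2024) Dynamic FISTA for Convex Composite Bi-Level Optimization. arXiv:2407.21221.

[3] Shtern, S. and Taiwo, A. (2025) On the Convergence Rates of Iterative Regularization Algorithms for Composite Bilevel Optimization. arXiv:2506.16382.

[4] Samadi, S., Burbano, D. and Yousefian, F. (2025) On Iteratively Regularized First-Order Methods for Simple Bilevel Optimization. arXiv:2504.08079.

[5] Song, W., Shi, X. and Jiang, R. (2026) Sharp Regularization Bounds for Simple Bilevel Optimization: A Value Function Approach. arXiv:2612.28016.

[6] Wang, J., Shi, X. and Jiang, R. (2024) Near-Optimal Convex Simple Bilevel Optimization with a Bisection Method. *International Conference on Artificial Intelligence and Statistics*.

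[7] Zhang, H., Chen, L., Xu, J. and Zhang, J. (2024) Functionally Constrained Algorithm Solves Convex Simple Bilevel Problems. *Advances in Neural Information Processing Systems*, **37**. arXiv:2409.06530.

[8] Sabach, S. and Shtern, S. (2017) A First Order Method for Solving Convex Bilevel Optimization Problems. *SIAM Journal on Optimization*, **27**, 640-660.

[9] Xiaoyin, N.S. and Yang, L. (2025) Convergence Rate Analysis of Modified BiG-SAM for Solving Bi-Level Optimization Problems Based on S-FISTA. *Journal of Applied Mathematics and Physics*, **13**, 1555-1576.

[10] Beck, A. and Teboulle, M. (2012) Smoothing and First Order Methods: A Unified Framework. *SIAM Journal on Optimization*, **22**, 557-580.

[11] Woodworth, B. and Srebro, N. (2016) Tight Complexity Bounds for Optimizing Composite Objectives. *Advances in Neural Information Processing Systems*, **29**. arXiv:1605.08003.

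[12] Arjevani, Y. and Shamir, O. (2016) On the Iteration Complexity of Oblivious First-Order Optimization Algorithms. *International Conference on Machine Learning*. arXiv:1605.03529.

[13] Carmon, Y. and Hinder, O. (2024) The Price of Adaptivity in Stochastic Convex Optimization. arXiv:2402.10898.

[14] Allen-Zhu, Z. and Hazan, E. (2016) Optimal Black-Box Reductions between Optimization Objectives. *Advances in Neural Information Processing Systems*, **29**.

[15] Morozov, V.A. (1966) On the Solution of Functional Equations by the Method of Regularization. *Soviet Mathematics Doklady*, **7**, 414-417.

[16] Beck, A. and Teboulle, M. (2009) A Fast Iterative Shrinkage-Thresholding Algorithm for Linear Inverse Problems. *SIAM Journal on Imaging Sciences*, **2**, 183-202.
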